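# ON THE CONSISTENCY OF KIRCHHOFF THEORY WITH THREE-DIMENSIONAL ELASTICITY IN THE OPTIMAL BENDING DESIGN OF RIBBED PLATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimal thickness of a plate is usually computed from Kirchhoff's equation. Unless its slope is bounded, the computed thickness develops fine ribs, for which that equation is not valid. In this paper the design problem is posed in three-dimensional linear elasticity, for clamped isotropic plates that are symmetric about their midplane and loaded transversely. It is shown that, in the thin limit, any sequence of plates with two thicknesses has a subsequence that is no stiffer, under any load, than a single Kirchhoff laminate of the same weight. Nothing is assumed about the pattern or the length scales of the ribs. Hence strictly feasible minimum weight problems with compliance constraints have the same limit in the two theories, for every Poisson ratio $\nu$. The same is true when intermediate thicknesses are allowed, provided an explicit inequality holds; with no lower bound on the thickness, it reads $\nu\le 1/3$. In the remaining cases the two optimal weights are shown to agree asymptotically within 8%. The comparison fails for individual designs: a periodic plate can be stiffer than Kirchhoff theory predicts, and the sharp factor is $1/(1-\nu^2)$.

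**Key Words:** optimal design, plates, dimension reduction, epiconvergence, slope constraints, Hashin-Shtrikman bounds.

**AMS(MOS) subject classification.** primary 49Q10; secondary 49J45, 74K20, 74P05, 74Q20

## 1. INTRODUCTION

The optimal design of a slender structure involves two approximations. The elastic body is replaced by a beam or plate model, and the model is then discretized. Kirjner Neto and Polak [12] used the theory of consistent approximations [21] to justify the second step for Euler-Bernoulli beams whose depth and slope are bounded, and they suggested an extension to two-dimensional models. For plates, the first step is also in doubt. Cheng and Olhoff [7] found that the computed optimal thickness develops more and more ribs as the mesh is refined. A slope bound restores the existence of solutions [20], but ribs return as the bound is relaxed. Thus optimization leads to designs that violate the hypothesis of slow variation on which the model rests.

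Within Kirchhoff theory the role of ribs is well understood. For two thicknesses, the stiffest designs are sequential laminates [10, 17]; the corresponding result for elastic composites is in [2]. The resulting relaxed problems are treated in [1, 6, 9, 16], and relaxations with a continuum of thicknesses are discussed in [3, 18]. All of this work takes Kirchhoff's equation as given.

In [13, 14] Kohn and Vogelius showed that a periodically ribbed body obeys three different plate models, according as its period is much longer than, comparable to, or much shorter than its thickness. Only the first is obtained by homogenizing Kirchhoff's equation. Their discussion of optimization in [15] leads to a basic question: can the other two regimes, or ribs with no scale separation at all, outperform the best Kirchhoff design? In [5] we find an abstract description of the thin limits of composite plates, and in [19] Hashin-Shtrikman bounds for heterogeneous plates with given statistics. In [4] the three-dimensional design problem is solved when the material may be placed anywhere in a thin slab, which permits sandwich structures. To our knowledge, the question has remained open for solid plates, that is, for plates described by a thickness function.

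In this paper we answer it for plates with two thicknesses, for every Poisson ratio $\nu\in(-1,1/2)$. We show that, in the thin limit, such plates are dominated by a Kirchhoff laminate of equal weight, under all transverse loads at once (Theorem 4.3). It follows that the three-dimensional minimum weight problems and the Kirchhoff problems epiconverge to the same explicit problem (Theorem 5.1). When every thickness between two bounds is allowed, we obtain the same conclusion under condition (3.7), with slope bounds that are absent or tend to infinity at any rate. When (3.7) fails, we prove only that the optimal weights agree within a factor $1.08$, or $1.04$ if $\nu\le1/3$.

For $\nu=0$, Kirchhoff's displacements are three-dimensional trial fields with exactly the Kirchhoff energy, so the two theories can be compared design by design. For $\nu\ne0$ this is impossible, as we show in Section 6, and the dominating laminate must in general have ribs in directions other than those of the given plate. Our proof follows the Hashin-Shtrikman method [11], in its Fourier form [2], localized in the manner of H-measures [22]. The new ingredients are an inequality that holds at every ratio of thickness to wavelength (Lemma 4.1) and a rule for changing the rib directions (Lemma 4.2).

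We restrict ourselves to clamped, isotropic, linearly elastic plates that are symmetric about their midplane. The loads are transverse and independent of the design, and the constraints are on compliance.

Section 2 recalls what we need about epiconvergence and laminates. In Section 3 we state the design problems. We prove the comparison theorem in Section 4 and the convergence of the design problems in Section 5. Section 6 treats periodic plates, and Section 7 contains our conclusions.

## 2. EPICONVERGENCE AND LAMINATES

Let $\omega\subset\mathbb R^2$ be a bounded Lipschitz domain, let $\alpha\in[0,1)$, and let $\nu\in(-1,1/2)$. We give the set $\mathcal B\triangleq\{v\in L_\infty(\omega)\mid \alpha\le v\le1\}$ the weak\* topology, in which it is compact and metrizable. All our problems consist in minimizing the continuous function $v\mapsto\int_\omega v\,dx$ on a subset of $\mathcal B$. For problems $\mathbf P_j$ and $\mathbf P$ with feasible sets $Z_j$ and $Z\neq\emptyset$, the definition of epiconvergence used in [12, 21] takes the following form.

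**Definition 2.1.** We write $\mathbf P_j\to^{Epi}\mathbf P$ if (a) every $v\in Z$ is the limit of a sequence $h_j$ with $h_j\in Z_j$ for all large $j$, and (b) whenever $h_j\in Z_j$ and $h_j\to v$ along a subsequence, $v\in Z$. $\square$

By compactness, epiconvergence implies that $\mathbf P$ has a solution, that $\inf\mathbf P_j\to\min\mathbf P$, and that accumulation points of asymptotically minimizing sequences solve $\mathbf P$.

Let $\mathbb S^d$ denote the real symmetric $d\times d$ matrices, with $P\cdot Q=\operatorname{tr}PQ$. We take Young's modulus to be 1. The compliance tensor $A$ on $\mathbb S^3$ and the plane stress stiffness $C$ on $\mathbb S^2$ are given by

$$A\sigma\triangleq(1+\nu)\sigma-\nu(\operatorname{tr}\sigma)I,\qquad C^{-1}P\triangleq(1+\nu)P-\nu(\operatorname{tr}P)I. \tag{2.1}$$

For a unit vector $n=(\cos\phi,\sin\phi)$, let $t\triangleq n^\perp$ and $\tilde n\triangleq(\cos2\phi,\sin2\phi)$. The subscripts $n$ and $t$ denote components in the frame $(n,t)$. If $s=(P_{11}+P_{22})/2$ and $d=((P_{11}-P_{22})/2,\,P_{12})$, then

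$$P_{nn}=s+d\cdot\tilde n,\qquad P_{nt}=d\cdot\tilde n^\perp,\qquad C^{-1}P\cdot P=2(1-\nu)s^2+2(1+\nu)|d|^2. \tag{2.2}$$

Let $\mathcal G$ be the set of symmetric operators $\Gamma$ on $\mathbb S^2$ of the form

$$\Gamma P\cdot P=(1-\nu^2)\int P_{nn}^2\,dm(n), \tag{2.3a}$$

where $m$ is a probability measure on the unit circle. This set is compact and convex, and by Carathéodory's theorem $m$ may be taken to have finite support. The Cauchy-Schwarz inequality gives $0\le\Gamma\le C^{-1}$. For the uniform measure we get $\Gamma_0P\cdot P=(1-\nu^2)(s^2+|d|^2/2)$. Hence

$$\Gamma_0\le\lambda C^{-1},\qquad \lambda\triangleq\max\Big\{\frac{1+\nu}2,\frac{1-\nu}4\Big\}<\frac34, \tag{2.3b}$$

and $\lambda$ is the least constant with this property.

**Definition 2.2.** A *laminate* is a measurable map $(\theta,\Gamma):\omega\to[0,1]\times\mathcal G$. Its *mean depth* is $1-(1-\alpha)\theta$. With $\mu\triangleq1/(1-\alpha^3)$, its *stiffness* is

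$$D(\theta,\Gamma)\triangleq C-\theta N^{-1},\qquad N\triangleq\mu C^{-1}-(1-\theta)\Gamma, \tag{2.4}$$

where $\theta N^{-1}$ is taken to be zero if $\theta=0$. $\square$

Since $N\ge\theta C^{-1}$, we have $0\le D(\theta,\Gamma)\le C$. The compliance of a clamped Kirchhoff plate with stiffness $D$, under a load $f\in L_2(\omega)$, is

$$c(D,f)\triangleq\sup_{w\in C_c^\infty(\omega)}\int_\omega\big(2fw-D\nabla^2w\cdot\nabla^2w\big)\,dx. \tag{2.5}$$

It is convex and nonincreasing in $D$.

Formula (2.4) is the sequential lamination formula for a core $\alpha^3C$, present in proportion $\theta$, in a matrix $C$. Together with the local character of the G-closure, it gives the following known result.

**Proposition 2.3.** [1, 6, 16] Suppose that $\alpha>0$. For every laminate $(\theta,\Gamma)$ there are measurable functions $h_i:\omega\to\{\alpha,1\}$ that converge weak\* to its mean depth and satisfy $c(h_i^3C,f)\to c(D(\theta,\Gamma),f)$ for all $f\in L_2(\omega)$. $\square$

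## 3. OPTIMAL DESIGN OF A THIN PLATE

A *profile* is a lower semicontinuous function $h:\omega\to[\alpha,1]$ with $\inf h>0$. When $\alpha=0$, the profiles have no common positive lower bound. Consider the open set

$$\Omega(h)\triangleq\{(x,z)\in\omega\times\mathbb R\mid |z|<h(x)\}. \tag{3.1a}$$

For $\varepsilon>0$, the plate occupies $\{(x,\varepsilon z)\mid(x,z)\in\Omega(h)\}$. We use the volume element $dV\triangleq\frac32\,dx\,dz$, so that the second moment of a vertical section is $h^3$. As usual [8], we write the displacement as $(\varepsilon u_1,\varepsilon u_2,u_3)$. Its strain is $\varepsilon e^\varepsilon(u)$, where, for $i,l\in\{1,2\}$,

$$e^\varepsilon_{il}=\frac{\partial_iu_l+\partial_lu_i}2,\qquad e^\varepsilon_{i3}=\frac{\partial_iu_3+\partial_zu_i}{2\varepsilon},\qquad e^\varepsilon_{33}=\frac{\partial_zu_3}{\varepsilon^2}. \tag{3.1b}$$

Let $U(h)$ be the closure in $H^1(\Omega(h))^3$ of the fields that vanish near $\partial\omega\times\mathbb R$, and let $\bar u_3(x)$ be the mean of $u_3(x,\cdot)$ on $(-h(x),h(x))$. Up to the factor $3/(2\varepsilon^3)$, the compliance of the body under the transverse load $f$ is

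$$c_\varepsilon(h,f)\triangleq\sup_{u\in U(h)}\Big\{2\int_\omega f\bar u_3\,dx-\int_{\Omega(h)}A^{-1}e^\varepsilon(u)\cdot e^\varepsilon(u)\,dV\Big\}. \tag{3.2}$$

We use the value $\varepsilon=0$ to denote Kirchhoff theory: $c_0(h,f)\triangleq c(h^3C,f)$.

Let $\varepsilon_j\ge0$ be such that $\varepsilon_j\to0$. We will compare the problems

$$\mathbf P_j\qquad\inf\Big\{\int_\omega h\,dx\ \Big|\ h\in H_j,\ \ c_{\varepsilon_j}(h,f)\le r\ \text{ for all } f\in\mathcal L\Big\} \tag{3.3}$$

with the problem

$$\mathbf P\qquad\inf_{v\in Z}\int_\omega v\,dx, \tag{3.4}$$

where $Z$ is the set of mean depths of those laminates for which $c(D(\theta,\Gamma),f)\le r$ for all $f\in\mathcal L$.

**Assumption 3.1.** (a) The set of loads $\mathcal L\subset L_2(\omega)$ is nonempty and compact, and $r_0\triangleq\max_{f\in\mathcal L}c(C,f)<r$.

(b) One of the following holds.

- *Two thicknesses:* $\alpha>0$, and $H_j$ is the set of all profiles with values in $\{\alpha,1\}$.
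- *Variable thickness:* $H_j$ is the set of profiles with Lipschitz constant at most $\gamma_j$, where $\gamma_j\to\infty$. The value $\gamma_j=\infty$ is allowed, and means that all profiles are admissible. $\square$

For example, if $\mathcal L$ consists of the translates of a small patch load, then (3.3) imposes a continuum constraint on the mean deflection under a moving load. The choice $\varepsilon_j=0$, $\gamma_j<\infty$ gives plate counterparts of the deflection constrained problems in [12].

To deal with intermediate thicknesses we define, for $h\in[\alpha,1]$,

$$\rho(h)\triangleq\min\Big\{\frac{1-h}{1-\alpha},\ \frac{(\mu-\lambda)(1-h^3)}{1-\lambda(1-h^3)}\Big\},\qquad \hat h\triangleq1-(1-\alpha)\rho(h). \tag{3.5}$$

We call $\hat h$ the *equivalent depth*, and we let $\Lambda$ be the supremum of $\hat h/h$ over positive $h\in[\alpha,1]$. The following elementary lemma is proved in Appendix 1.

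**Lemma 3.2.** (a) For $h\in[\alpha,1)$, the number $\rho=\rho(h)$ lies in $[0,1]$ and satisfies

$$\frac{\rho^2}{1-h^3}\le\mu\rho-\lambda\rho(1-\rho). \tag{3.6}$$

(b) We have $\hat h\ge h$, with equality for $h=\alpha$ and $h=1$. Equality holds on all of $[\alpha,1]$ if and only if

$$3\lambda(1+\alpha+\alpha^2)\le2+\alpha. \tag{3.7}$$

(c) $\Lambda\le1.08$. If $\nu\le1/3$, then $\Lambda\le1.04$. $\square$

For $\alpha=0$, condition (3.7) is $\nu\le1/3$. For the ratio $\alpha=1/5$ used in [12] and $\nu=0.3$ it fails, and numerical evaluation of (3.5) gives $\Lambda\approx1.007$.

For a fixed profile, the classical derivation of plate theory [8] applies. We need only one half of it.

**Lemma 3.3.** For every profile $h$,

$$\limsup_{\varepsilon\to0}\ \max_{f\in\mathcal L}\ [c_\varepsilon(h,f)-c_0(h,f)]\le0. \tag{3.8}$$

*Proof.* Let $\varepsilon\le1$, $h_0=\inf h$ and $\Omega_0=\omega\times(-h_0,h_0)$. Korn's inequality bounds the norm of $u\in U(h)$ in $H^1(\Omega_0)$ by a multiple of $\|e^\varepsilon(u)\|_2$. Moreover, $\bar u_3(x)$ differs from the mean of $u_3(x,\cdot)$ on $(-h_0,h_0)$ by at most $\varepsilon^2\int|e^\varepsilon_{33}|\,dz$. Hence the seminorms $c_\varepsilon(h,\cdot)^{1/2}$ are bounded by a fixed multiple of the $L_2$ norm. Since $\mathcal L$ is compact, it suffices to treat one load $f$.

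Let $u^\varepsilon$ attain the supremum in (3.2) to within $\varepsilon$. Then $e^\varepsilon(u^\varepsilon)$ is bounded in $L_2(\Omega(h))$. By lower semicontinuity, $\Omega(h)$ is a countable union of cylinders $B\times(-s,s)$, with $B$ a disc, and each of them overlaps $\Omega_0$. By Korn's inequality, every sequence of values $\varepsilon\to0$ has a subsequence along which $u^\varepsilon$ converges weakly to some $u$, in $H^1(\Omega_0)$ and in $H^1$ of each cylinder.

By (3.1b), $u_3=w(x)$ and $u_i=u_i^0(x)-z\partial_iw(x)$, with $w\in H^2_0(\omega)$. Also $\bar u_3^\varepsilon\to w$ in $L_2$. If $e^\circ$ denotes the upper left $2\times2$ block of $e\in\mathbb S^3$, then $A^{-1}e\cdot e\ge Ce^\circ\cdot e^\circ$. Weak lower semicontinuity and the symmetry of $\Omega(h)$ in $z$ now give

$$\liminf\int_{\Omega(h)}A^{-1}e^\varepsilon(u^\varepsilon)\cdot e^\varepsilon(u^\varepsilon)\,dV\ge\int_\omega h^3C\nabla^2w\cdot\nabla^2w\,dx.$$

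Therefore $\limsup c_\varepsilon(h,f)\le c_0(h,f)$. $\square$

## 4. COMPARISON OF THIN PLATES WITH LAMINATES

For a stress $\sigma$, we write $\sigma^\circ$ for its upper left $2\times2$ block and $\tau\triangleq(\sigma_{13},\sigma_{23})$. We begin with a single horizontal Fourier mode, with direction $n$ and scaled wave number $k>0$.

Let $\mathcal H$ be the complex space $L_2(-1,1)$ with inner product $\langle\psi,g\rangle\triangleq\frac32\int\psi\bar g\,dz$. The function $z$ has norm 1 in $\mathcal H$. We use the same notation for vector and matrix valued functions. Consider the closed subspace

$$V_k\triangleq\{(\psi_1,\psi_2)\in\mathcal H^2\mid\psi_2\in H_0^1(-1,1),\ \psi_2'=-ik\psi_1\}. \tag{4.1a}$$

Given a symmetric $3\times3$ matrix $\sigma$ with entries in $\mathcal H$, let

$$X_1\triangleq(\sigma_{nn},\tau_n),\qquad X_2\triangleq(\sigma_{nt},\tau_t),\qquad X_3\triangleq(\tau_n,\sigma_{33}). \tag{4.1b}$$

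The mode is in equilibrium, with traction-free faces $z=\pm1$, exactly when these three pairs belong to $V_k$. We define its *defect* by

$$\delta\triangleq\max\Big\{\max_{l=1,2,3}\operatorname{dist}(X_l,V_k),\ |\langle\sigma_{nn},z\rangle|\Big\}. \tag{4.1c}$$

For $g\in\mathcal H$, let

$$b\triangleq\sup_{0\ne\psi\in H^1_0(-1,1)}\frac{|\langle\psi,g\rangle|^2}{\|\psi\|^2+k^{-2}\|\psi'\|^2},\qquad a\triangleq\max\{b,|\langle g,z\rangle|^2\}. \tag{4.2}$$

These are lower semicontinuous functions of $(k,g)$, and $0\le b\le a\le\|g\|^2$. Finally, for $\eta\in\mathbb S^2$ and $\eta_3\in\mathbb R$, let

$$p\triangleq\eta_{nn}+\nu\eta_{tt},\qquad q\triangleq\eta_3+\nu\eta_{tt},\qquad \mathcal E\triangleq\frac{ap^2-bq^2+2(1-\nu)\,b\,\eta_{nt}^2}{1-\nu^2}. \tag{4.3}$$

**Lemma 4.1.** There is a constant $K$, depending only on bounds for $|\eta|$ and $|\eta_3|$, such that for all $k$, $n$, $\sigma$ and $g$,

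$$\langle A\sigma,\sigma\rangle+2\operatorname{Re}\langle\sigma^\circ\cdot\eta+\sigma_{33}\eta_3,\,g\rangle\ \ge\ -\|g\|^2\,C\eta\cdot\eta+\mathcal E-K\delta\,(\|\sigma\|+\|g\|). \tag{4.4}$$

*Proof.* Let $J(\psi_1,\psi_2)\triangleq(\psi_2,-\psi_1)$. Since $i\,d/dz$ is symmetric on $H_0^1(-1,1)$, the spaces $V_k$ and $JV_k$ are orthogonal. By (4.2), the projection of $(g,0)$ on $JV_k$ has squared norm $b$. Hence its projection on $V_k$ has squared norm at most $\|g\|^2-b$. Thus, for any $X=(\psi_1,\psi_2)$ within distance $\delta$ of $V_k$,

$$|\langle\psi_1,g\rangle|\le(\|g\|^2-b)^{1/2}\|X\|+\delta\|g\|,\qquad|\langle\psi_2,g\rangle|\le b^{1/2}\|X\|+\delta\|g\|. \tag{4.5a}$$

Splitting off the component of $g$ along $z$, we also get

$$|\langle\sigma_{nn},g\rangle|\le(\|g\|^2-|\langle g,z\rangle|^2)^{1/2}\|\sigma_{nn}\|+\delta\|g\|.$$

Therefore

$$\begin{aligned}|\langle\sigma_{nn},g\rangle|&\le(\|g\|^2-a)^{1/2}\|X_1\|+\delta\|g\|,\\ |\langle\sigma_{nt},g\rangle|&\le(\|g\|^2-b)^{1/2}\|X_2\|+\delta\|g\|,\\ |\langle\sigma_{33},g\rangle|&\le b^{1/2}\|X_3\|+\delta\|g\|.\end{aligned} \tag{4.5b}$$

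Let $y\triangleq\sigma_{tt}-\nu\sigma_{nn}-\nu\sigma_{33}$. Expanding (2.1), we find that

$$\begin{aligned}\langle A\sigma,\sigma\rangle={}&\|y\|^2+(1-\nu^2)(\|X_1\|^2+\|X_3\|^2)+2(1+\nu)\|X_2\|^2\\&-2\nu(1+\nu)\operatorname{Re}\langle X_1,JX_3\rangle,\end{aligned} \tag{4.6a}$$

and $|\langle X_1,JX_3\rangle|\le2\delta\|\sigma\|$ because $V_k\perp JV_k$. Furthermore,

$$\sigma^\circ\cdot\eta+\sigma_{33}\eta_3=\eta_{tt}\,y+p\,\sigma_{nn}+2\eta_{nt}\,\sigma_{nt}+q\,\sigma_{33}. \tag{4.6b}$$

We insert (4.5b) and $|\langle y,g\rangle|\le\|y\|\|g\|$, and minimize over the four numbers $\|y\|,\|X_1\|,\|X_2\|,\|X_3\|$. Up to the error term in (4.4), the left hand side of (4.4) is then at least

$$-\|g\|^2\eta_{tt}^2-\frac{(\|g\|^2-a)p^2}{1-\nu^2}-\frac{2(\|g\|^2-b)\eta_{nt}^2}{1+\nu}-\frac{bq^2}{1-\nu^2}.$$

Since $C\eta\cdot\eta=\eta_{tt}^2+p^2/(1-\nu^2)+2\eta_{nt}^2/(1+\nu)$, this proves (4.4). $\square$

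In Kirchhoff theory, only the first term of $\mathcal E$ is present. The negative term is the stiffening caused by restrained vertical contraction. The next lemma shows that, for a suitable $\eta_3$, it can be absorbed by a change of directions. In its statement, $d\xi$ is any measure on $\mathbb R^2\setminus\{0\}$ and $n=\xi/|\xi|$.

**Lemma 4.2.** Let $a\ge b\ge0$ be integrable functions of $\xi$. Then there exist $T\in\mathbb S^2$, with $|T|\le1$, and $\Gamma\in\mathcal G$, such that for every $\eta\in\mathbb S^2$, with $\eta_3=-\nu T\cdot\eta$ and $P=C\eta$,

$$\int\mathcal E\,d\xi\ge\Big(\int a\,d\xi\Big)\,\Gamma P\cdot P. \tag{4.7}$$

*Proof.* Note that $p=(1-\nu^2)P_{nn}$ and $(1-\nu)\eta_{nt}=(1-\nu^2)P_{nt}$. If $\int b\,d\xi=0$, the result follows from (2.3a). Otherwise, let $\mathbb E$ denote the mean with respect to the normalized measure $b\,d\xi$, and set $T\triangleq\mathbb E[t\otimes t]$. Since $p=\operatorname{tr}\eta-(1-\nu)\eta_{tt}$,

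$$q=\nu(\eta_{tt}-\mathbb E\eta_{tt}),\qquad p-\mathbb Ep=-(1-\nu)(\eta_{tt}-\mathbb E\eta_{tt}).$$

Because $\nu<1/2$, we have $\nu^2\le(1-\nu)^2$, and hence $\mathbb E[p^2-q^2]\ge(\mathbb Ep)^2$. Because $\nu>-1$, we have $2(1-\nu)\ge(1-\nu)^2$. Therefore

$$\frac1{1-\nu^2}\int\mathcal E\,d\xi\ge\int(a-b)P_{nn}^2\,d\xi+\Big(\int b\,d\xi\Big)\Big[(\mathbb EP_{nn})^2+\mathbb E[P_{nt}^2]\Big]. \tag{4.8a}$$

It remains to find a probability measure $m'$, independent of $P$, such that

$$\int P_{nn}^2\,dm'\le(\mathbb EP_{nn})^2+\mathbb E[P_{nt}^2]. \tag{4.8b}$$

By (2.2), it is enough to prescribe the law of $\tilde n$ under $m'$. Let $n_*\triangleq\mathbb E\tilde n$. If $|n_*|=1$, we take the point mass at $n_*$.

Suppose that $|n_*|<1$. For each $\xi$, the line through $n_*$ with direction $\tilde n^\perp$ meets the unit circle at two points $n_*+l_\pm\tilde n^\perp$, where $l_-<0<l_+$ and $-l_-l_+=1-|n_*|^2$. The law on these two points that has mean $n_*$ has covariance $(1-|n_*|^2)\,\tilde n^\perp\otimes\tilde n^\perp$. We average these laws with $\mathbb E$. By (2.2), the resulting measure satisfies

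$$\int P_{nn}^2\,dm'=(s+d\cdot n_*)^2+(1-|n_*|^2)\,\mathbb E[(d\cdot\tilde n^\perp)^2],$$

which implies (4.8b). Now (4.7) follows from (4.8a,b) and the convexity of $\mathcal G$. $\square$

**Theorem 4.3. (Comparison)** Let $\varepsilon_j>0$ tend to zero, and let $h_j$ be any profiles whose equivalent depths $\hat h_j$ converge weak\* to $v$. Then there exist a subsequence and a laminate $(\theta,\Gamma)$ with mean depth $v$ such that, along this subsequence,

$$\liminf_{j\to\infty}c_{\varepsilon_j}(h_j,f)\ge c(D(\theta,\Gamma),f)\qquad\text{for all } f\in L_2(\omega). \tag{4.9}$$

If the $h_j$ take values in $\{\alpha,1\}$, or if (3.7) holds, then $\hat h_j=h_j$, so that $v$ is the limit of the profiles themselves.

*Proof. Step 1: Construction of the laminate.* Let $\rho_j\triangleq\rho(h_j)$. On $\omega\times(-1,1)$ define

$$g_j(x,z)\triangleq\frac{\rho_j(x)\,z}{1-h_j(x)^3}\quad\text{if } |z|>h_j(x),\qquad g_j(x,z)\triangleq0\quad\text{otherwise}. \tag{4.10a}$$

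Then $g_j$ vanishes on $\Omega(h_j)$. Since $\rho_j\le(1-h_j^3)/(1-\alpha)$, the functions $g_j(x,\cdot)$ are uniformly bounded and have uniformly bounded variation. By (3.6),

$$\langle g_j(x,\cdot),z\rangle=\rho_j(x),\qquad\|g_j(x,\cdot)\|^2\le\mu\rho_j-\lambda(\rho_j-\rho_j^2). \tag{4.10b}$$

We have $\rho_j\to\theta\triangleq(1-v)/(1-\alpha)$ weak\*. Passing to a subsequence, we may assume that $\rho_j^2\to\theta_2$ and $g_j\to g$ weak\*. Then $\theta^2\le\theta_2\le\theta$ and $\langle g(x,\cdot),z\rangle=\theta(x)$.

Let $\varphi\in C_c^\infty(\omega)$, and let $G_j(\xi),G(\xi)\in\mathcal H$ be the unitary Fourier transforms in $x$ of $\varphi g_j$ and $\varphi g$. For each $\xi$, the functions $G_j(\xi)$ converge weakly to $G(\xi)$ and have bounded variation uniformly in $j$. Hence they converge strongly. By dominated convergence, we can choose $R_j\to\infty$ so slowly that

$$\int_{|\xi|\le R_j}\|G_j-G\|^2\,d\xi\to0. \tag{4.11a}$$

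For $|\xi|>R_j$, define $a_j(\xi)$ and $b_j(\xi)$ by (4.2), with $k=\varepsilon_j|\xi|$ and with $G_j(\xi)$ in place of $g$. Plancherel's theorem and (4.11a) give

$$\int_{|\xi|>R_j}\|G_j\|^2\,d\xi=\int\varphi^2(g_j^2-g^2)\,dV+o(1), \tag{4.11b}$$

$$\int_{|\xi|>R_j}a_j\,d\xi\ \ge\int_{|\xi|>R_j}|\langle G_j,z\rangle|^2\,d\xi\ \to\int_\omega\varphi^2(\theta_2-\theta^2)\,dx. \tag{4.11c}$$

Lemma 4.2, applied on $\{|\xi|>R_j\}$, provides $T_j$ and $\Gamma_j$. Along a subsequence, $\Gamma_j\to\Gamma_\varphi\in\mathcal G$.

For each open dyadic square $S\subset\omega$, choose $\varphi_S\in C_c^\infty(S)$ with $0\le\varphi_S\le1$, in such a way that the sum of $\varphi_S^2$ over the squares of side $2^{-l}$ tends to 1 in $L_1(\omega)$ as $l\to\infty$. By a diagonal argument, one subsequence of indices $j$ serves for all the $\varphi_S$. This is the subsequence in the theorem.

Let $\Gamma^l(x)\triangleq\Gamma_{\varphi_S}$ on each square $S$ of side $2^{-l}$, and $\Gamma^l(x)\triangleq\Gamma_0$ elsewhere. Let $\Gamma^\infty$ be a weak\* accumulation point of $\Gamma^l$. It takes values in $\mathcal G$. We define $\Gamma(x)\in\mathcal G$ by

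$$\theta(1-\theta)\,\Gamma=(\theta_2-\theta^2)\,\Gamma^\infty+(\theta-\theta_2)\,\Gamma_0, \tag{4.12}$$

with $\Gamma=\Gamma_0$ where $\theta\in\{0,1\}$. Note that no load has entered the construction.

*Step 2: The stresses.* Fix $f$. We may assume that the left hand side of (4.9) is finite and, after passing to a further subsequence, that it is a limit, $c_*$. By the Riesz representation theorem, there are stresses $\sigma_j\in L_2(\Omega(h_j);\mathbb S^3)$ such that

$$\int A\sigma_j\cdot\sigma_j\,dV=c_{\varepsilon_j}(h_j,f),\qquad\int\sigma_j\cdot e^{\varepsilon_j}(u)\,dV=\int_\omega f\bar u_3\,dx\quad\text{for all } u\in U(h_j). \tag{4.13}$$

We extend $\sigma_j$ by zero and test with $u\in C_c^\infty(\omega\times\mathbb R)^3$. This yields the equilibrium equations on $\omega\times\mathbb R$, with vertical body force $f\,1_{|z|<h_j}/(3h_j)$.

This force can be written as $F+\partial_zF_j$, where $F\triangleq f\,1_{|z|<1}/3$, $|F_j|\le|f|$, and $F_j=0$ for $|z|>1$. Let $\tilde\sigma_j$ be obtained from $\sigma_j$ by adding $\varepsilon_j^2F_j$ to its $33$ entry. Then $\tilde\sigma_j-\sigma_j\to0$ in $L_2$ and, with the divergence taken in $x$,

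$$\operatorname{div}\sigma_j^\circ+\varepsilon_j^{-1}\partial_z\tau_j=0,\qquad\operatorname{div}\tau_j+\varepsilon_j^{-1}\partial_z\tilde\sigma_{j,33}=-\varepsilon_jF\qquad\text{in }\omega\times\mathbb R. \tag{4.14a}$$

Testing with $u=(-z\nabla w,w)$, we also find that

$$\operatorname{div}\operatorname{div}M_j=-f,\qquad M_j\triangleq\tfrac32\int z\,\sigma_j^\circ\,dz. \tag{4.14b}$$

We may assume that $\sigma_j\to\sigma$ weakly in $L_2$. By (4.14a), the components $\tau$ and $\sigma_{33}$ of the limit do not depend on $z$. They vanish for $|z|>1$, and hence everywhere.

*Step 3: A local inequality.* Let $\varphi$ be one of the $\varphi_S$. By (4.14a,b),

$$\begin{aligned}\operatorname{div}(\varphi\sigma_j^\circ)+\varepsilon_j^{-1}\partial_z(\varphi\tau_j)&=\sigma_j^\circ\nabla\varphi,\\ \operatorname{div}(\varphi\tau_j)+\varepsilon_j^{-1}\partial_z(\varphi\tilde\sigma_{j,33})&=\tau_j\cdot\nabla\varphi-\varepsilon_j\varphi F,\\ \operatorname{div}\operatorname{div}(\varphi M_j)&=2\operatorname{div}(M_j\nabla\varphi)-M_j\cdot\nabla^2\varphi-\varphi f.\end{aligned} \tag{4.15}$$

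Let $\Sigma_j(\xi)$ be the Fourier transform in $x$ of $\varphi\tilde\sigma_j$, and let $\delta_j(\xi)$ be its defect for $n=\xi/|\xi|$ and $k=\varepsilon_j|\xi|$. The first two equations in (4.15) show that, for almost every $\xi$, each pair $(\psi_1,\psi_2)$ in (4.1b) satisfies

$$\psi_2'=-ik\,(\psi_1+i\zeta/|\xi|)\qquad\text{on }\mathbb R,$$

where $\zeta$ is a component of the transformed right hand side. Since $\psi_2$ vanishes for $|z|>1$, it belongs to $H_0^1(-1,1)$, and the pair is within $\|\zeta\|/|\xi|$ of $V_k$.

The right hand sides of these two equations are bounded in $L_2$. The right hand side of the third is bounded in $H^{-1}(\mathbb R^2)$, and the transform of its left hand side is $-|\xi|^2\langle\Sigma_{j,nn},z\rangle$. We conclude that

$$\int_{|\xi|>R_j}\delta_j^2\,d\xi=O(R_j^{-2}). \tag{4.16}$$

Let $P\in\mathbb S^2$, $\eta=C^{-1}P$ and $\eta_{3,j}=-\nu T_j\cdot\eta$. Since $g_j\sigma_j=0$,

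$$\int\varphi^2A\sigma_j\cdot\sigma_j\,dV=\int_{\mathbb R^2}\Big[\langle A\Sigma_j,\Sigma_j\rangle+2\operatorname{Re}\langle\Sigma_j^\circ\cdot\eta+\Sigma_{j,33}\,\eta_{3,j},\,G_j\rangle\Big]d\xi+o(1). \tag{4.17}$$

We split the integral at $|\xi|=R_j$. By weak lower semicontinuity, (4.11a) and Step 2, the lower limit of the part over $|\xi|\le R_j$ is at least

$$\int\varphi^2\big(C^{-1}\sigma^\circ\cdot\sigma^\circ+2g\,\sigma^\circ\cdot C^{-1}P\big)\,dV. \tag{4.18a}$$

By Lemmas 4.1 and 4.2, (4.11b,c) and (4.16), the part over $|\xi|>R_j$ is at least

$$-\Big(\int\varphi^2(g_j^2-g^2)\,dV\Big)C^{-1}P\cdot P+\Big(\int_\omega\varphi^2(\theta_2-\theta^2)\,dx\Big)\Gamma_\varphi P\cdot P+o(1). \tag{4.18b}$$

By (4.10b), $\limsup\int\varphi^2g_j^2\,dV\le\int_\omega\varphi^2[\mu\theta-\lambda(\theta-\theta_2)]\,dx$. Adding (4.18a) and (4.18b), and using $\lambda C^{-1}\ge\Gamma_0$, we obtain

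$$\begin{aligned}\liminf_j\int\varphi^2A\sigma_j\cdot\sigma_j\,dV\ \ge{}&\int\varphi^2\,C^{-1}(\sigma^\circ+gP)\cdot(\sigma^\circ+gP)\,dV\\&-\int_\omega\varphi^2\big[\mu\theta C^{-1}-(\theta_2-\theta^2)\Gamma_\varphi-(\theta-\theta_2)\Gamma_0\big]P\cdot P\,dx.\end{aligned} \tag{4.19}$$

*Step 4: Conclusion.* Let $P(\cdot)$ be a dyadic step function. We sum (4.19) over the squares of side $2^{-l}$, and let $l\to\infty$ along a sequence for which $\Gamma^l\to\Gamma^\infty$. In view of (4.12) and (2.4),

$$c_*\ge\int_{\omega\times(-1,1)}C^{-1}(\sigma^\circ+gP)\cdot(\sigma^\circ+gP)\,dV-\int_\omega\theta\,NP\cdot P\,dx. \tag{4.20}$$

By density, this holds for all $P\in L_2(\omega;\mathbb S^2)$.

Let $w\in C_c^\infty(\omega)$ and $\kappa=-\nabla^2w$. By (4.14b), $\int\sigma^\circ\cdot z\kappa\,dV=\int_\omega fw\,dx$. We apply the inequality $C^{-1}X\cdot X\ge2X\cdot z\kappa-z^2C\kappa\cdot\kappa$ with $X=\sigma^\circ+gP$. Since $\langle g,z\rangle=\theta$, we get

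$$c_*\ge\int_\omega\big[\,2fw-C\kappa\cdot\kappa+\theta\,(2P\cdot\kappa-NP\cdot P)\big]\,dx. \tag{4.21}$$

Take $P=N^{-1}\kappa$ where $\theta>s$, and $P=0$ elsewhere, and let $s\downarrow0$. This gives $c_*\ge\int_\omega(2fw-D(\theta,\Gamma)\kappa\cdot\kappa)\,dx$. Taking the supremum over $w$ proves (4.9). The last assertion of the theorem is Lemma 3.2(b). $\square$

## 5. CONVERGENCE OF THE DESIGN PROBLEMS

Problem $\mathbf P$ does not depend on the sequences $\varepsilon_j$ and $\gamma_j$. Hence the following theorem identifies, at the same time, the limit of the three-dimensional problems and the limit of the Kirchhoff problems.

**Theorem 5.1. (Epiconvergence)** Suppose that Assumption 3.1 is satisfied.

(a) In the case of two thicknesses, and in the case of variable thickness when (3.7) holds, $\mathbf P_j\to^{Epi}\mathbf P$. In particular, $\mathbf P$ has a solution and $\inf\mathbf P_j\to\min\mathbf P$.

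(b) In all cases,

$$\Lambda^{-1}\inf\mathbf P\ \le\ \liminf_{j\to\infty}\,(\inf\mathbf P_j)\ \le\ \limsup_{j\to\infty}\,(\inf\mathbf P_j)\ \le\ \inf\mathbf P. \tag{5.1}$$

*Proof.* The set $Z$ contains $v=1$. We first show that Definition 2.1(a) holds in all cases. Let $v\in Z$ be the mean depth of a feasible laminate $(\theta,\Gamma)$, with stiffness $D$. For $s\in(0,1)$, define a laminate $(\theta_s,\Gamma_s)$ by

$$\theta_s=(1-s)\theta,\qquad(1-\theta_s)\Gamma_s=(1-s)(1-\theta)\Gamma+s\Gamma_0. \tag{5.2a}$$

Since $\mu\ge1$, (2.3b) gives $\mu C^{-1}-\Gamma_0\ge(1-\lambda)\mu C^{-1}\ge(1-\lambda)N$. Hence the tensors in (2.4) satisfy

$$N_s=(1-s)N+s(\mu C^{-1}-\Gamma_0)\ge(1-s\lambda)N,\qquad C-D_s\le\frac{1-s}{1-s\lambda}(C-D). \tag{5.2b}$$

Thus $D_s\ge(1-s')D+s'C$ for some $s'\in(0,1)$. By convexity,

$$\max_{f\in\mathcal L}c(D_s,f)\le(1-s')r+s'r_0<r. \tag{5.2c}$$

If $\alpha=0$, we also replace $\alpha$ by $s$ in Definition 2.2. This increases $D_s$ and changes the mean depth by at most $s$. In either case the mean depth tends to $v$ as $s\to0$.

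We now apply Proposition 2.3. Each measurable two-valued function that it provides is an almost everywhere limit of Lipschitz profiles with the same bounds. By inner regularity, it is also such a limit of two-valued profiles. Almost everywhere convergence of uniformly elliptic, uniformly bounded stiffnesses implies convergence of the compliances. All these convergences are uniform on $\mathcal L$, because the square roots of the compliances are seminorms with a common bound.

Hence every neighborhood of $v$ contains a profile $h$ that belongs to $H_j$ for all large $j$ and satisfies $\max_{\mathcal L}c_0(h,f)<r$. By Lemma 3.3, $h$ is feasible for $\mathbf P_j$ for all large $j$. A diagonal argument gives Definition 2.1(a), and with it the last inequality in (5.1).

Next, suppose that $h_j$ is feasible for $\mathbf P_j$ and that $\hat h_j\to v$ along a subsequence. If $\varepsilon_j=0$, Lemma 3.3 allows us to replace it by a number in $(0,1/j)$, at the price of replacing $r$ by $r+1/j$. Theorem 4.3 then provides a laminate with mean depth $v$ such that $c(D(\theta,\Gamma),f)\le r$ for all $f\in\mathcal L$. Thus $v\in Z$.

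Under the hypotheses of part (a), $\hat h_j=h_j$, so this is Definition 2.1(b). In general, $\hat h_j\le\Lambda h_j$, and the compactness of $\mathcal B$ gives the first inequality in (5.1). $\square$

The profile $h$ constructed in the first part of the proof does not depend on $j$. This gives the following result.

**Corollary 5.2.** Under the hypotheses of Theorem 5.1(a), for every $\delta>0$ there is a single profile $h$ that, for all large $j$, is feasible for $\mathbf P_j$ and satisfies $\int_\omega h\,dx\le\inf\mathbf P_j+\delta$. $\square$

In these cases, therefore, nothing is lost in the limit by using only ribs that are much wider than the plate is thick.

## 6. PERIODIC PLATES

We will now show that Theorem 4.3 cannot be obtained by comparing the two theories for the same design. Let $h$ be a $\mathbb Z^2$-periodic profile on $\mathbb R^2$, and let $\kappa\in\mathbb S^2\subset\mathbb S^3$. With integrals taken over one period, and infima over periodic $u$ of class $H^1$ and periodic $w$ of class $H^2$, define

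$$W_\varepsilon(\kappa)\triangleq\inf_u\int_{\Omega(h)}A^{-1}\big(z\kappa+e^\varepsilon(u)\big)\cdot\big(z\kappa+e^\varepsilon(u)\big)\,dV, \tag{6.1a}$$

$$W_0(\kappa)\triangleq\inf_w\int h^3\,C(\kappa+\nabla^2w)\cdot(\kappa+\nabla^2w)\,dx. \tag{6.1b}$$

Here $\varepsilon\in(0,\infty)$ measures the ratio of the thickness to the period. The three models of [13, 14] correspond to $W_0$, to $W_\varepsilon$, and to the limit $\varepsilon\to\infty$.

**Theorem 6.1.** (a) Let $\theta$ be the mean of $\rho(h)$. For each $\varepsilon>0$ there is a $\Gamma\in\mathcal G$ such that $W_\varepsilon(\kappa)\le D(\theta,\Gamma)\kappa\cdot\kappa$ for all $\kappa$.

(b) $W_\varepsilon(\kappa)\le W_0(\kappa)/(1-\nu^2)$ for all $h$, $\varepsilon$ and $\kappa$.

(c) The supremum of $W_\varepsilon(\kappa)/W_0(\kappa)$ over all $\alpha>0$, all periodic profiles with values in $\{\alpha,1\}$, all $\varepsilon>0$ and all $\kappa\neq0$ equals $1/(1-\nu^2)$.

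*Proof.* Let $\sigma$ be the optimal stress for (6.1a), extended by zero, so that

$$W_\varepsilon(\kappa)=\int(2\sigma^\circ\cdot z\kappa-A\sigma\cdot\sigma)\,dV. \tag{6.2}$$

It satisfies (4.14a,b) with $f=0$. Hence its nonzero Fourier modes have defect zero, and its zero mode has $\tau=0$ and $\sigma_{33}=0$.

For (a), define $g$ from $h$ by (4.10a), and repeat Step 3 of the proof of Theorem 4.3 with Fourier series and $\varphi=1$. The zero mode takes the place of the low frequencies, and averages in $x$ take the place of weak limits. We obtain (4.20) for constant $P$, with $\int A\sigma\cdot\sigma\,dV$ on the left. As in (4.21), it follows that

$$\int A\sigma\cdot\sigma\,dV\ge2\int\sigma^\circ\cdot z\kappa\,dV-D(\theta,\Gamma)\kappa\cdot\kappa.$$

Together with (6.2), this proves (a).

For (b), note that, in the notation of (4.6a),

$$\langle C^{-1}\sigma^\circ,\sigma^\circ\rangle=\|y+\nu\sigma_{33}\|^2+(1-\nu^2)\|\sigma_{nn}\|^2+2(1+\nu)\|\sigma_{nt}\|^2.$$

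By the Cauchy-Schwarz inequality, $(1-\nu^2)\|y+\nu\sigma_{33}\|^2\le\|y\|^2+(1-\nu^2)\|\sigma_{33}\|^2$. Applying (4.6a) to each mode, we get

$$\int A\sigma\cdot\sigma\,dV\ge(1-\nu^2)\int C^{-1}\sigma^\circ\cdot\sigma^\circ\,dV.$$

By (4.14b), we may replace $\kappa$ by $\kappa+\nabla^2w$ in the integral in (6.2). Maximizing pointwise over $\sigma^\circ$ on $\Omega(h)$ then proves (b).

For (c), let $\chi$ be the 1-periodic indicator function of $(0,\alpha)$, and let $\chi_i\triangleq\chi(x_i)$. Let $h=1$ on the square grid $\{\chi_1+\chi_2>0\}$, let $h=\alpha$ elsewhere, and let $\kappa=\operatorname{diag}(1,-1)$. In (6.1b) we can choose $w$ so that

$$\kappa+\nabla^2w=\operatorname{diag}\big(1-(1-\nu)(\chi_1-\alpha),\ -1+(1-\nu)(\chi_2-\alpha)\big).$$

The energy density is then $1+O(\alpha)$ on the ribs, away from their crossings. Hence

$$W_0(\kappa)\le2\alpha+O(\alpha^2). \tag{6.3}$$

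Let $B$ be periodic with $B''=1-\chi/\alpha$, and let $\Phi\triangleq\operatorname{diag}(\chi_2B(x_1),-\chi_1B(x_2))$. Then $\Phi$ and $\operatorname{div}\Phi$ are bounded and vanish off the grid, and $\operatorname{div}\operatorname{div}\Phi=\chi_2-\chi_1$. For $\zeta\in C_c^\infty(-1,1)$, the stress

$$\sigma^\circ=z\operatorname{diag}(\chi_2,-\chi_1)+\varepsilon^{-2}\zeta''\Phi,\qquad\tau=-\varepsilon^{-1}\zeta'\operatorname{div}\Phi,\qquad\sigma_{33}=\zeta\,(\chi_2-\chi_1) \tag{6.4}$$

satisfies (4.14a) with $F=0$ and vanishes outside the Lipschitz domain $\Omega(h)$. It is therefore orthogonal to every $e^\varepsilon(u)$. Since $\int\sigma^\circ\cdot z\kappa\,dV=2\alpha$, the Cauchy-Schwarz inequality gives

$$W_\varepsilon(\kappa)\ge(2\alpha)^2\Big/\int A\sigma\cdot\sigma\,dV.$$

If we let $\varepsilon\to\infty$, and then $\zeta\to\nu z$ in $L_2$, the denominator tends to $2\alpha+2\nu\alpha^2-2\nu^2\alpha(1-\alpha)$. Hence

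$$\liminf_{\varepsilon\to\infty}W_\varepsilon(\kappa)\ge\frac{2\alpha}{1-\nu^2}+O(\alpha^2). \tag{6.5}$$

Letting $\alpha\to0$ in (6.3) and (6.5), and using (b), we obtain (c). $\square$

The mechanism in part (c) is the familiar difference between plane stress and plane strain. At each height, one family of ribs is stretched and the other compressed, so that tall, closely spaced ribs restrain each other's vertical strain. The construction in Lemma 4.2 replaces this grid by wide ribs at $45^\circ$ to it, which carry the same moment in torsion.

The equivalent depth in part (a) cannot be replaced by the actual depth when (3.7) fails. Indeed, for a constant profile $h<1$, $W_\varepsilon(\kappa)=h^3C\kappa\cdot\kappa$, and the inequality $D(\theta,\Gamma)\ge h^3C$ is equivalent to

$$(1-\theta)\Gamma\le\Big(\mu-\frac{\theta}{1-h^3}\Big)C^{-1}.$$

Averaging over rotations replaces $\Gamma$ by $\Gamma_0$. By (2.3b), $\theta$ therefore cannot exceed the second term of the minimum in (3.5).

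## 7. CONCLUSION

We have shown that, for symmetric isotropic plates with two thicknesses, under transverse loads and compliance constraints, relaxed Kirchhoff theory gives the exact thin limit of the three-dimensional minimum weight problem. This is so even though Kirchhoff theory can underestimate the stiffness of a particular design. Under condition (3.7), the same limit is obtained for plates of variable thickness, both from three-dimensional elasticity and from slope constrained Kirchhoff problems whose slope bounds tend to infinity.

When (3.7) fails, we have proved agreement only within the factor $\Lambda$, and we do not know whether the two theories then have exactly the same optimal weight. Our results concern global minimizers. The convergence of stationary points, which is the second half of consistency in [12, 21], and the treatment of pointwise stress constraints are not addressed here.

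## A1 - APPENDIX 1: PROOF OF LEMMA 3.2

Both terms of the minimum in (3.5) are nonnegative, and the first is at most 1. The second gives $\rho\,[(1-h^3)^{-1}-\lambda]\le\mu-\lambda$. Multiplying by $\rho$, we obtain (3.6), which proves (a).

To prove (b), let $Q(h)\triangleq(1+h+h^2)/(1-\lambda+\lambda h^3)$. Since $(1-\alpha)(\mu-\lambda)=1/Q(\alpha)$, (3.5) can be written as

$$\hat h-h=(1-h)\max\Big\{0,\ 1-\frac{Q(h)}{Q(\alpha)}\Big\}. \tag{A1.1}$$

This is nonnegative, and it vanishes for $h=\alpha$ and $h=1$. For $h>0$, $Q'(h)$ has the sign of

$$(1-\lambda)(h^{-1}+2)-\lambda(3h+2h^2+h^3), \tag{A1.2}$$

which is decreasing in $h$. Hence the minimum of $Q$ on $[\alpha,1]$ is attained at an endpoint. Thus $\hat h\equiv h$ if and only if $Q(\alpha)\le Q(1)=3$. After clearing the denominator and dividing by $1-\alpha$, this inequality becomes (3.7).

Finally, we prove (c). Since $h\ge\alpha$, the second term of the minimum in (3.5) is nonincreasing in $\lambda$. Hence it suffices to consider $\lambda=2/3$, which covers $\nu\le1/3$, and $\lambda=3/4$, which covers all $\nu$.

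Let $\lambda=2/3$. By (A1.2), $Q$ increases on $[0,0.4]$, so that $\hat h=h$ there. In view of (A1.1), it is enough to show that $Q\le4.23$ on $[0,1]$ and that $(1-h)(1-Q/4.23)\le0.04h$ on $[0.4,1]$. These inequalities read

$$2.82h^3-h^2-h+0.41\ge0,\qquad2.9328h^4-3.82h^3+1.4664h-0.41\ge0. \tag{A1.3a}$$

Let $\lambda=3/4$. Now $Q$ increases on $[0,1/3]$, and it is enough to show that $Q\le5.25$ on $[0,1]$ and that $(1-h)(1-Q/5.25)\le0.08h$ on $[1/3,1]$. These inequalities read

$$3.9375h^3-h^2-h+0.3125\ge0,\qquad4.2525h^4-4.9375h^3+1.4175h-0.3125\ge0. \tag{A1.3b}$$

Each of the four polynomials is positive at the endpoints of its interval and has exactly one local minimum on $(0,\infty)$. In the order written, these minima lie near $0.482$, $0.761$, $0.388$ and $0.701$, and their values exceed $0.011$, $0.005$, $0.003$ and $0.007$. This proves (c). $\square$
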